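# A Critical Batch Size for the Stability of Markov Chains Induced by Empirical Relative Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical relative value iteration solves an average cost Markov decision problem by replacing each expectation with an average of $n$ fresh samples. Gupta, Chen, Pi, and Tendolkar obtain an invariant distribution for the resulting Markov chain by projecting the iterates onto a compact set, and they report that the projection was never needed in simulations. We determine how far this observation holds. Suppose that there are $N$ states and $A\ge2$ actions, and that the transition laws have ergodicity coefficient at most $\alpha<1$. The unprojected chain always has a unique invariant distribution. For $n\ge2$, its worst-case error is exponential in $N$ if $A\alpha^n>1$, polynomial in $N$ if $A\alpha^n=1$, and of order $\log N$ if $A\alpha^n<1$. The limit of the time averages stays within bounded distance of the solution, uniformly in $N$, only in the last case. The same condition is necessary and sufficient for an invariant distribution to exist for every such problem on a countable state space.

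## 1. Introduction

Many recursive stochastic algorithms replace a contraction $T$ by independent random operators $\hat T^n_k$, each built from $n$ samples. For fixed $n$ the iterates form a Markov chain. Gupta, Chen, Pi, and Tendolkar [10] regard the existence of an invariant distribution as a form of stability, and give conditions under which the time average of the iterates converges to its mean.

In a discounted Markov decision problem (MDP), every realization of the empirical Bellman operator is a contraction, so the iterates are bounded. The average cost criterion is different. There $T$ contracts the span seminorm because any two transition laws overlap, and their empirical versions need not overlap. For this reason, [10, Section 5] and [11] project the iterates onto a compact set. It is noted in [10] that the iterates stayed bounded in simulations without projection, and that the tightness condition which would replace compactness seems hard to verify.

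This raises the question of how many samples keep the unprojected algorithm stable. We show that the answer does not involve the number of states. With $A$ actions and ergodicity coefficient $\alpha$, the critical batch size is exactly
$$n^*=\frac{\log A}{\log(1/\alpha)}.$$
For example, with five actions and $\alpha=0.9$, the worst-case stationary error is exponential in the number of states when $n=15$, and logarithmic when $n=16$.

### 1.1. Our Contribution

1. For every $n<n^*$, we construct MDPs on which the iterates diverge at the largest possible speed for an exponentially long time. Their time average converges to a point exponentially far from the solution. A matching upper bound holds for every finite MDP, and it shows that projection is not needed for the existence of an invariant distribution.
2. We prove that no such example exists above $n^*$. For $n>n^*$ and $n\ge2$, each coordinate has an exponential tail, uniformly in time and in the number of states. This is the main technical result.
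3. At $n=n^*$, we prove polynomial upper and lower bounds.
4. For $n\ge2$, we show that the existence of an invariant distribution extends to countable state spaces if and only if $n>n^*$.

### 1.2. Previous Work

Empirical value iteration was analyzed in [13], and its projected average cost version in [11]. The closest result to ours is due to Gupta, Jain, and Glynn [12]. They bound the asymptotic error on a fixed MDP when $n$ is so large that one empirical operator is a strict contraction with high probability. In the worst case this requires $n$ to grow with the number of states, as we explain in Section 3. Contraction on average is the classical route to an invariant distribution [9], and our Theorem 4.1 is a simple argument of that kind.

Stochastic approximation for average cost problems controls the noise through small or decreasing stepsizes [1, 6, 14]. Stationary distributions and their bias have been studied for discounted problems [3, 18], where batch sizes independent of the state space go back to sparse sampling [15]. To our knowledge, neither the threshold nor the state-independent stability bound was known for relative value iteration.

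Several ideas are borrowed from probability theory. The exponential example rests on the long survival of a discrete contact process on an expanding digraph, a phenomenon established for a related model in [5, 16]. We use a different graph that permits a short proof. The drift argument in Subsection 7.2 adapts the idea of Dekking and Host [8], and Appendix B uses fractional moments as in the study of directed polymers [7]. Subsection 7.3 concerns a max-type distributional equation [2], with a doubly exponential recursion like the one in [4].

### 1.3. Outline of the Paper

Section 2 formulates the problem, and Section 3 introduces the examples. Section 4 establishes the existence of the invariant distribution. The main results are stated in Section 5 and proved in Sections 6 and 7. Two lemmas are proved in the appendices.

### 1.4. Notations

We write $\operatorname{sp}(v)=\sup v-\inf v$ and $x_+=\max\{x,0\}$. For a probability measure $\mu$, the mean and variance of $f$ are $\mu(f)$ and $\operatorname{Var}_\mu(f)$. Inequalities between functions or measures are pointwise. The $\sigma$-algebra generated by iterations $0,\dots,k-1$ is $\mathcal F_k$. Logarithms are natural.

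## 2. Problem Formulation

Consider an MDP $(\mathcal S,\mathcal A,c,p)$ with $N$ states and $A\ge2$ actions. Fix $\alpha\in(0,1)$. The following two assumptions are in force unless stated otherwise.

**Assumption 2.1.** The cost $c$ takes values in $[0,1]$, and for all $(s,a)$ and $(\tilde s,\tilde a)$,
$$\sum_x\min\{p(x|s,a),\,p(x|\tilde s,\tilde a)\}\ge1-\alpha .$$

**Assumption 2.2.** The samples $s'_{k,i}(s,a)\sim p(\cdot|s,a)$, for $k\ge0$, $1\le i\le n$, and all $(s,a)$, are independent.

Fix a state $s_0$, and let $\mathcal X=\{v:\ v(s_0)=0\}$, with the norm $\operatorname{sp}$. Under Assumption 2.1, the Bellman operator is an $\alpha$-contraction in the span seminorm [17, Sections 6.6 and 8.5]. Its fixed point modulo constants, $v^*\in\mathcal X$, therefore satisfies $\operatorname{sp}(v^*)\le1/(1-\alpha)$.

Define
$$\hat P_{k,a}v(s)=\frac1n\sum_{i=1}^nv(s'_{k,i}(s,a)),\qquad \hat T^n_kv(s)=\min_a\{c(s,a)+\hat P_{k,a}v(s)\}.$$
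Empirical relative value iteration is the Markov chain on $\mathcal X$ given by
$$\hat z^n_{k+1}=\hat T^n_k\hat z^n_k-(\hat T^n_k\hat z^n_k)(s_0).$$
For all $v$ and $w$, we have
$$\min_a\hat P_{k,a}(v-w)\le\hat T^n_kv-\hat T^n_kw\le\max_a\hat P_{k,a}(v-w).\tag{2.1}$$

We also use the cost-free operator $\hat H_kv=\min_a\hat P_{k,a}v$. It satisfies (2.1), is monotone and positively homogeneous, and commutes with adding constants. Put $\hat H_{k,t}=\hat H_{k+t-1}\circ\dots\circ\hat H_k$. Since $\hat H_k\le\hat T^n_k\le\hat H_k+1$,
$$\operatorname{sp}\big(\hat z^n_{k+t}-\hat H_{k,t}\hat z^n_k\big)\le t.\tag{2.2}$$

A *mixture* will mean a convex combination of the laws $p(\cdot|s,a)$. By concavity of the minimum, any two mixtures also overlap by at least $1-\alpha$. Hence, for each mixture $\mu$ and each $(s,a)$, there are probability measures $\sigma,\nu$ with
$$p(\cdot|s,a)=\alpha\sigma+(1-\alpha)\nu,\qquad(1-\alpha)\nu\le\mu.\tag{2.3}$$
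Indeed, take $\nu$ proportional to $\min\{p(\cdot|s,a),\mu\}$. We may generate a sample by first choosing between $\sigma$ and $\nu$ with an independent coin. We call it *local* if it comes from $\sigma$, and *global* otherwise.

### 2.1. Key Questions

The first question is whether the chain has an invariant distribution $\pi^n$, with a mean $\bar a^n$ to which the time averages $\hat a^n_k=\frac1k\sum_{j<k}\hat z^n_j$ converge. The second is how far these limits can be from $v^*$. For fixed $A,\alpha,n$, define
$$\mathrm{Err}(N)=\sup\int\operatorname{sp}(z-v^*)\,\pi^n(dz),\qquad\mathrm{Bias}(N)=\sup\,\operatorname{sp}(\bar a^n-v^*),$$
where the suprema run over MDPs with at most $N$ states that satisfy Assumption 2.1. By convexity, $\mathrm{Bias}(N)\le\mathrm{Err}(N)$. Replacing $v^*$ by $0$ changes either quantity by at most $1/(1-\alpha)$.

## 3. A Motivating Example

Take a set $\mathcal U$ and a map $\phi:\mathcal U\times\mathcal A\to\mathcal U$. The associated *trap* has states $\mathcal U\cup\{s_0\}$. The state $s_0$ is absorbing and has cost $1$. In a state $s\in\mathcal U$, action $a$ has cost $0$, and leads to $\phi(s,a)$ with probability $\alpha$ and to $s_0$ otherwise. Assumption 2.1 holds, and $v^*=-1/(1-\alpha)$ on $\mathcal U$ for every $\phi$.

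The empirical algorithm, however, depends on $\phi$. On $\mathcal U$, the function $h_k=-\hat z^n_k$ satisfies
$$h_{k+1}(s)=1+\max_a\frac{B_k(s,a)}n\,h_k(\phi(s,a)),\tag{3.1}$$
where the $B_k(s,a)$ are independent binomial$(n,\alpha)$ variables. Start from $h_0=0$. Then $0\le h_k\le k$, and since (3.1) is monotone, $h_k$ is stochastically increasing in $k$.

Let $G_k=\{s\in\mathcal U:h_k(s)=k\}$, so that $G_0=\mathcal U$. Call the move $(s,a)$ *open* at iteration $k$ if $B_k(s,a)=n$. This has probability $q=\alpha^n$. If $(s,a)$ is open and $\phi(s,a)\in G_k$, then $s\in G_{k+1}$.

A *route* of length $K$ is a sequence of moves $(s_j,a_j)_{j=1}^K$ with $s_{j+1}=\phi(s_j,a_j)$. It is open if its $j$th move is open at iteration $K-j$ for each $j$, and then $s_1\in G_K$. For any finite family of routes of length $K$, the second moment inequality gives
$$\mathbb P\{\text{some route in the family is open}\}\ge1/\mathbb E[q^{-|I|}].\tag{3.2}$$
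Here $I$ is the set of indices at which two independent uniform routes from the family make the same move.

Suppose that the routes of length $k$ from $s$ form a tree, meaning that two of them share their $j$th move only if their first $j$ actions agree. Then $\mathbb P\{|I|=j\}\le A^{-j}$, and so
$$\mathbb P\{s\in G_k\}\ge\frac1{k+1}\qquad\text{if }Aq\ge1.\tag{3.3}$$

### 3.1. Observations

The minimization favors actions whose batches happen to miss $s_0$. Each state has $A\alpha^n$ such actions on average, which suggests the threshold.

A single open move already makes the Lipschitz coefficient of $\hat T^n_k$ equal to one. For fixed $n$, this happens with probability tending to one as $N$ grows. Stability above the threshold therefore cannot be deduced from one-step contraction with high probability.

## 4. Existence of Invariant Measures for Every Batch Size

**Theorem 4.1.** *For every $n\ge1$, the chain has a unique invariant distribution $\pi^n$, and*
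$$\int\operatorname{sp}(z)\,\pi^n(dz)\le2\Big(\frac2{1-\alpha}\Big)^{nAN}.$$
*From every initial point, the law of $\hat z^n_k$ converges to $\pi^n$ in the Wasserstein metric $W_1$, and $\hat a^n_k\to\bar a^n$ almost surely.*

**Proof.** Fix $v,w$, and let $E$ be the set where $v-w$ is at most the midpoint of its range. The numbers $p(E|s,a)$ lie in an interval of length $\alpha$. Thus one of $E$ and $E^c$ has probability at least $(1-\alpha)/2$ under every transition law. If all $nAN$ samples fall in that set, then (2.1) shows that the span of the difference is at least halved. It never increases. With $\theta=\frac12(\frac{1-\alpha}2)^{nAN}$, we get
$$\mathbb E\operatorname{sp}(\hat T^n_kv-\hat T^n_kw)\le(1-\theta)\operatorname{sp}(v-w),\qquad\mathbb E\operatorname{sp}(\hat T^n_kv)\le(1-\theta)\operatorname{sp}(v)+1 .$$

The transition kernel is therefore a $W_1$-contraction on the laws with finite mean. Its fixed point $\pi^n$ has mean span at most $1/\theta$. Since it attracts every point mass, it is the only invariant distribution, and it is ergodic. Birkhoff's theorem gives the convergence of time averages for the stationary chain.

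Finally, drive a chain from a given point with the same samples as the stationary chain. Their distance is nonincreasing and its mean tends to zero, so it tends to zero almost surely. ∎

## 5. The Critical Batch Size

Our first main result shows when the exponential bound of Theorem 4.1 can be improved.

**Theorem 5.1.** *Fix $A\ge2$, $\alpha\in(0,1)$, and $n\ge1$. There are constants $\kappa,C>0$ such that the following hold for all sufficiently large $N$.*

1. *If $A\alpha^n>1$, then $e^{\kappa N}\le\mathrm{Bias}(N)\le\mathrm{Err}(N)\le e^{CN}$. Moreover, on some MDP with at most $N$ states, the chain started at $0$ satisfies $\operatorname{sp}(\hat z^n_k)=k$ for all $k\le e^{\kappa N}$, with probability at least $1-e^{-\kappa N}$.*
2. *If $A\alpha^n=1$, then $\kappa\sqrt N\le\mathrm{Err}(N)\le CN^7$, and $\mathrm{Bias}(N)\to\infty$.*
3. *If $A\alpha^n<1$ and $n\ge2$, then $\kappa\log N\le\mathrm{Err}(N)\le C\log N$ and $\mathrm{Bias}(N)\le C$.*

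*In the remaining case, $n=1$ and $A\alpha<1$, we have $\kappa\log N\le\mathrm{Err}(N)\le CN^7$.*

The upper bounds in Part 3 come from the following estimate, in which $N$ does not appear.

**Theorem 5.2.** *Let $m\ge2$ be an integer with $A\alpha^m<1$, and put*
$$\eta=\frac{1-A\alpha^m}{6mA},\qquad L=2\eta^{-10}.$$
*If $n\ge m$ and $\hat z^n_0=0$, then*
$$\mathbb P\{|\hat z^n_k(s)|>x\}\le3e^{-x/L}\qquad\text{for all }k\ge0,\ s\in\mathcal S,\ x\ge0.$$
*This remains true if $\mathcal S$ is countable, and if the batches of different state-action pairs within one iteration are arbitrarily dependent.*

The last clause covers simulation with common random numbers, as used in [12, 13]. Taking $m=\lceil\log(2A)/(1-\alpha)\rceil$ makes $L$ polynomial in $A$ and $1/(1-\alpha)$. We have not optimized the exponent.

For countable $\mathcal S$, we give $\mathcal X$ the product topology.

**Theorem 5.3.** *Let $n\ge2$. The chain has an invariant distribution for every countable MDP with $A$ actions satisfying Assumption 2.1 if and only if $A\alpha^n<1$.*

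*Remark 5.4.* The lower bounds in Theorem 5.1 persist when all transition probabilities are required to be positive. Mix each transition law with the uniform law, giving the latter weight $\delta$. This preserves Assumption 2.1 and alters an iteration with probability at most $nAN\delta$. By the contraction in Theorem 4.1, $\pi^n$ moves by at most $2nAN\delta/\theta^2$ in $W_1$. It suffices to take $\delta$ exponentially small in $N$.

*Remark 5.5.* With dependent batches, Theorem 5.2 fails for $n=1$. Take $\mathcal S=\{0,1\}$, $s_0=0$, and $c(s,a)=s$. Let the next state be $s+\xi_k \bmod 2$, with one fair bit $\xi_k$ per iteration. All transition laws coincide. Nevertheless $\hat z^1_{k+1}(1)=1\pm\hat z^1_k(1)$ with a fair sign, so $\mathbb E[\hat z^1_k(1)^2]=k$.

## 6. Proof of Theorem 5.2

We first show that the cost-free iteration brings any two coordinates together exponentially fast. The idea is to cut the function at a level $\ell$. While the set below $\ell$ is rarely sampled, the part below $\ell$ decays because $A\alpha^m<1$. Whenever that set is sampled often, averaging reduces the part above $\ell$. We then restore the costs by a truncation argument.

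We use throughout that $\eta\le1/24$, $1/\eta\ge12\max\{m,A\}$, and
$$1-\alpha\ge(1-\alpha^m)/m\ge6\eta.$$
Set $r=1+2m\log(1/\eta)$, so that $r\le\eta^{-2}$, and set $\gamma=\eta^9$.

*Step 1:* We record two one-step estimates.

**Lemma 6.1.** *Let $P$ be a stochastic matrix whose rows are mixtures. For every probability measure $\lambda$ and bounded $f$,*
$$\operatorname{Var}_{\lambda P}(f)\le\frac3{1-\alpha}\sum_x\lambda(x)\operatorname{Var}_{P(x,\cdot)}(f).$$

**Proof.** Put $V(x)=\operatorname{Var}_{P(x,\cdot)}(f)$. Sum the inequality
$$(Pf(x)-Pf(y))^2\le2(f(z)-Pf(x))^2+2(f(z)-Pf(y))^2$$
over $z$ with weights $\min\{P(x,z),P(y,z)\}$. This gives $(1-\alpha)(Pf(x)-Pf(y))^2\le2V(x)+2V(y)$. Hence $\operatorname{Var}_\lambda(Pf)\le2\lambda(V)/(1-\alpha)$. Now use $\operatorname{Var}_{\lambda P}(f)=\lambda(V)+\operatorname{Var}_\lambda(Pf)$. ∎

**Lemma 6.2.** *Let $p=\alpha\sigma+(1-\alpha)\nu$ with $(1-\alpha)\nu\le\mu$, and let $X_1,\dots,X_n$ be independent with law $p$, where $n\ge m$. If $u\ge0$ is bounded and $\mu\{u>0\}\le\eta^5$, then*
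$$\mathbb E\Big[\Big(\frac1n\sum_iu(X_i)\Big)^r\Big]\le\alpha^m\sigma(u^r)+3m\eta\,p(u^r).$$

**Proof.** See Appendix A. ∎

*Step 2:* We combine these estimates along the cost-free iteration.

**Lemma 6.3.** *Let $f:\mathcal S\to[0,1]$ be deterministic, and let $f_k=\hat H_{0,k}f$. For all states $s,\tilde s$ and all $t\ge1$,*
$$\mathbb E|f_t(s)-f_t(\tilde s)|\le4e^{-6\gamma t}.$$

**Proof.** Fix $\ell\in[0,1]$, and put $u_k=(\ell-f_k)_+$ and $w_k=(f_k-\ell)_+$. Both take values in $[0,1]$. Fix an action $a_1$ with transition matrix $P$. By convexity,
$$u_{k+1}\le\max_a\hat P_{k,a}u_k,\qquad w_{k+1}\le\hat P_{k,a_1}w_k.$$

For $0\le k\le t$, let $\lambda_k=P^{t-k}(\tilde s,\cdot)$. For $k<t$, this is a deterministic mixture, and $\lambda_k=\lambda_{k+1}P$. Call step $k<t$ *heavy* if $\lambda_k\{u_k>0\}>\eta^5$, and *light* otherwise. This event belongs to $\mathcal F_k$. Let $J_k$ be the number of heavy steps among $0,\dots,k-1$.

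Consider first the part above $\ell$. Since $n\ge2$, Lemma 6.1 gives
$$\begin{aligned}\mathbb E[\lambda_{k+1}(w_{k+1}^2)\mid\mathcal F_k]&\le\lambda_k(w_k^2)-\Big(1-\frac1n\Big)\sum_x\lambda_{k+1}(x)\operatorname{Var}_{P(x,\cdot)}(w_k)\\&\le\lambda_k(w_k^2)-\eta\operatorname{Var}_{\lambda_k}(w_k).\end{aligned}$$
At a heavy step, $w_k$ vanishes on a set of $\lambda_k$-measure at least $\eta^5$. The Cauchy–Schwarz inequality then gives $\operatorname{Var}_{\lambda_k}(w_k)\ge\eta^5\lambda_k(w_k^2)$. Thus $e^{\eta^6J_k}\lambda_k(w_k^2)$ is a supermartingale, and
$$\mathbb E\big[e^{\eta^6J_t}w_t(\tilde s)^2\big]\le1.\tag{6.1}$$

Consider next the part below $\ell$. Let $\sigma_{k,x,a}$ be given by (2.3) for the pair $(x,a)$ and $\mu=\lambda_k$. Define the deterministic nonnegative matrix
$$Q_k(x,\cdot)=\sum_a\big(\alpha^m\sigma_{k,x,a}+3m\eta\,p(\cdot|x,a)\big).$$
Its row sums equal $A\alpha^m+3mA\eta=1-3mA\eta\le e^{-12\eta}$.

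Bound the maximum over actions by a sum. At a light step, Lemma 6.2 gives $\mathbb E[u_{k+1}^r\mid\mathcal F_k]\le Q_ku_k^r$. At every step, Jensen's inequality gives
$$\mathbb E[u_{k+1}(x)^r\mid\mathcal F_k]\le\sum_a\sum_yp(y|x,a)u_k(y)^r\le\eta^{-1}Q_ku_k^r(x).$$
Hence $\mathbb E[\eta^{J_{k+1}}u_{k+1}^r]\le Q_k\,\mathbb E[\eta^{J_k}u_k^r]$ pointwise, and
$$\mathbb E\big[\eta^{J_t}u_t(s)^r\big]\le e^{-12\eta t}.\tag{6.2}$$

On the event $J_t\le\eta^2t$ we have $\eta^{-J_t}\le e^{\eta t}$. By Jensen's inequality, (6.2) and (6.1) imply
$$\mathbb E[u_t(s);\,J_t\le\eta^2t]\le e^{-11\eta t/r}\le e^{-\eta^3t},\qquad\mathbb E[w_t(\tilde s);\,J_t>\eta^2t]\le e^{-\eta^8t/2}.$$
Therefore $\mathbb E\min\{u_t(s),w_t(\tilde s)\}\le2e^{-\eta^8t/2}$.

The integral of this minimum over $\ell\in[0,1]$ is $\frac14(f_t(\tilde s)-f_t(s))_+^2$. Exchanging $s$ and $\tilde s$ and adding, we obtain
$$\mathbb E[(f_t(s)-f_t(\tilde s))^2]\le16e^{-\eta^8t/2}.$$
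The lemma follows because $\eta^8/4\ge6\gamma$. ∎

*Step 3:* We restore the costs. Define
$$\Gamma_k(y)=\sup_s\mathbb E\big[(|\hat z^n_k(s)|-y)_+\big].$$
We claim that, for integers $1\le t\le k$ and all $y>0$,
$$\Gamma_k(t)\le2A^t\,\Gamma_{k-t}(y)+8y\,e^{-6\gamma t}.\tag{6.3}$$

Write $z=\hat z^n_{k-t}$, and let $z^\circ$ be $z$ clipped to $[-y,y]$. The operator $\Phi=\hat H_{k-t,t}$ is independent of $z$. By (2.2),
$$|\hat z^n_k(s)|\le t+|\Phi z(s)-\Phi z(s_0)|.$$
Conditioning on $z$ and rescaling Lemma 6.3 gives $\mathbb E|\Phi z^\circ(s)-\Phi z^\circ(s_0)|\le8ye^{-6\gamma t}$. Also, $|\hat H_jv-\hat H_jw|\le\sum_a\hat P_{j,a}|v-w|$ by (2.1). Applying this $t$ times yields
$$\sup_s\mathbb E|\Phi z(s)-\Phi z^\circ(s)|\le A^t\,\Gamma_{k-t}(y),$$
which proves (6.3).

Let $K=\lceil\eta^{-10}\rceil$. We show by induction on $k$ that $\Gamma_k(t)\le e^{-\gamma t}$ for all integers $t\ge K$. If $t\ge k$, then $\Gamma_k(t)=0$ by (2.2). Otherwise, (6.3) with $y=Kt$ gives
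$$\Gamma_k(t)\le2A^te^{-\gamma Kt}+8Kt\,e^{-6\gamma t}.$$
The first term is at most $\frac12e^{-\gamma t}$, because $\gamma K\ge12A$. For the second, put $\xi=\gamma t\ge1/\eta\ge24$. Then $K\le t\le\xi^{10}$, so $8Kt\le8\xi^{20}\le\frac12e^{5\xi}$. This completes the induction.

The bound in the theorem is trivial for $x\le L$. For $x>L$, the integer $t=\lfloor x\rfloor-1$ is at least $x/2$, and hence at least $K$. Markov's inequality gives
$$\mathbb P\{|\hat z^n_k(s)|>x\}\le\Gamma_k(t)\le e^{-\gamma x/2}\le e^{-x/L}.$$
The proof used only independence across iterations and within each batch. It did not use finiteness of $\mathcal S$. ∎

## 7. Proof of Theorem 5.1

The upper bound in Part 1 follows from Theorem 4.1. In Part 3, Theorem 5.2 with $m=n$ gives $\mathbb E|\hat z^n_k(s)|\le3L$. A union bound also gives $\mathbb E\operatorname{sp}(\hat z^n_k)\le2L(1+\log(3N))$. Both estimates pass to $\pi^n$ by Theorem 4.1. It remains to prove the lower bounds and the polynomial upper bound.

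### 7.1. The Lower Bounds

In a finite trap, stochastic monotonicity and Theorem 4.1 imply that, for every $K$ and $s\in\mathcal U$,
$$\int\operatorname{sp}(z)\,\pi^n(dz)\ge K\,\mathbb P\{G_K\ne\emptyset\},\tag{7.1}$$
$$\operatorname{sp}(\bar a^n)\ge\mathbb Eh_K(s)\ge\max\Big\{K\,\mathbb P\{s\in G_K\},\ \sum_{k=1}^K\mathbb P\{s\in G_k\}\Big\}.\tag{7.2}$$
Recall that $q=\alpha^n$.

**The case $Aq>1$.** Fix $t$ such that $D=A^t\ge256$ and $(Aq)^t\ge4$. Let $g=\lfloor(N-1)/D^2\rfloor$, and take a set of $M=gD$ *hubs*. We assign a hub $\psi(x,\omega)$ to each hub $x$ and word $\omega\in\mathcal A^t$ so that the following holds.

> For every set $G$ of $g$ hubs, at least $M/2$ hubs $x$ satisfy $\psi(x,\omega)\in G$ for some $\omega$.

To see that this is possible, choose the values of $\psi$ independently and uniformly. For fixed $G$, the hubs qualify independently, each with probability $1-(1-1/D)^D\ge1-1/e$. By Hoeffding's inequality, fewer than half qualify with probability at most $e^{-M/30}$. There are at most $(eD)^{M/D}\le e^{M/35}$ sets $G$, so a suitable $\psi$ exists.

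Let $\mathcal U$ consist of the pairs $(x,\omega)$, where $x$ is a hub and $\omega$ is a word of length less than $t$. Identify $x$ with the pair whose word is empty. The map $\phi$ appends the chosen action to $\omega$, except that a completed word of length $t$ leads to the hub specified by $\psi$. The trap has at most $MD+1\le N$ states.

Suppose that $G_k$ contains at least $g$ hubs. Then at least $M/2$ hubs have a route of length $t$ into $G_k$. Select one route for each of them. These routes use disjoint sets of moves. Given $\mathcal F_k$, they are therefore independently open at iterations $k+t-1,\dots,k$, each with probability $q^t\ge4/D$. The expected number of open ones is at least $2g$. By Chernoff's bound, $G_{k+t}$ contains at least $g$ hubs with conditional probability at least $1-e^{-g/4}$.

Take $K=t\lfloor e^{g/8}\rfloor$. With probability at least $1-e^{-g/8}$, the set $G_K$ contains at least $g$ hubs. Since $\max h_k$ grows by at most one per step, on this event $\operatorname{sp}(\hat z^n_k)=k$ for every $k\le K$. For large $N$, averaging over the hubs gives one with $\mathbb P\{s\in G_K\}\ge1/(2D)$. Now (7.2) yields $\operatorname{sp}(\bar a^n)\ge K/(2D)$, which completes Part 1.

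**The case $Aq=1$.** Let $d$ be the largest integer with $A^d\le N-1$. Take $\mathcal U=\mathcal A^d$, and let $\phi(s,a)$ delete the first letter of $s$ and append $a$. A route of length $K$ is then a word $x_1\cdots x_{K+d}$, whose $j$th move is the window $x_j\cdots x_{j+d}$.

Apply (3.2) to all routes. A maximal interval $[i,j]$ of $I$ forces the two words to agree at positions $i,\dots,j+d$. If $j<K$, they disagree at position $j+d+1$. Distinct maximal intervals therefore force agreement on disjoint sets of positions. Consequently, a given set with $b$ maximal intervals occurs as $I$ with probability at most $A^{-|I|-bd}$. There are at most $K^{2b}/b!$ such sets, so
$$\mathbb E[q^{-|I|}]=\mathbb E[A^{|I|}]\le\exp(K^2A^{-d}).$$
With $K=\lfloor A^{d/2}\rfloor$ we get $\mathbb P\{G_K\neq\emptyset\}\ge1/e$, and (7.1) gives $\mathrm{Err}(N)\ge\kappa\sqrt N$.

The routes of length $k\le d$ from any fixed state form a tree. By (3.3) and (7.2), $\operatorname{sp}(\bar a^n)\ge\sum_{k=1}^d1/(k+1)$, which tends to infinity.

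**The case $Aq<1$.** Take $|\mathcal U|=N-1$, $\phi(s,a)=s$, and $K=\lfloor\log(N-1)/\log(1/q)\rfloor$. The states belong to $G_K$ independently, each with probability at least $q^K\ge1/(N-1)$. Thus $\mathbb P\{G_K\ne\emptyset\}\ge1-1/e$, and (7.1) gives $\mathrm{Err}(N)\ge\kappa\log N$.

### 7.2. The Polynomial Upper Bound

Assume that $A\alpha^n\le1$ and $n\ge1$. We find $t=O(N^7)$ such that every deterministic $f:\mathcal S\to[0,1]$ satisfies
$$\mathbb E\operatorname{sp}(f_t)\le\tfrac12,\qquad\text{where }f_k=\hat H_{0,k}f.\tag{7.3}$$
Scaling and (2.2) then give $\mathbb E\operatorname{sp}(\hat z^n_{k+t})\le\frac12\mathbb E\operatorname{sp}(\hat z^n_k)+t$. The mean span under $\pi^n$ is therefore at most $2t$, as required.

*Step 1:* We consider the recursion that discards global samples. Let $\bar P(s,\cdot)=\frac1A\sum_ap(\cdot|s,a)$, and let $\mu$ be an invariant distribution of $\bar P$. It is a mixture, so we can classify the samples using (2.3) with this $\mu$. For $u\ge0$, define
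$$\hat L_ku(s)=\max_a\frac1n\sum_{i:\ s'_{k,i}(s,a)\text{ local}}u(s'_{k,i}(s,a)).$$

**Lemma 7.1.** *There is an integer $M=O(N\log N)$, depending only on $N,A,\alpha,n$, such that $\mathbb E\|\hat L_{M-1}\circ\dots\circ\hat L_0\mathbf 1\|_\infty\le1/8$.*

**Proof.** See Appendix B. ∎

*Step 2:* We find $M$ consecutive iterations during which $f_k$ is nearly constant under $\mu$. Given $\mathcal F_k$, the variables $Y_a=\hat P_{k,a}f_k(s)\in[0,1]$ are independent. For $a\ne a'$,
$$f_{k+1}(s)\le\min\{Y_a,Y_{a'}\}\le\tfrac12(Y_a+Y_{a'})-\tfrac12(Y_a-Y_{a'})^2.$$
Let $m_a$ and $V_a$ be the mean and variance of $f_k$ under $p(\cdot|s,a)$. The conditional mean of $(Y_a-Y_{a'})^2$ is $(V_a+V_{a'})/n+(m_a-m_{a'})^2$. Averaging over pairs and using the law of total variance, we obtain
$$\mathbb E[f_{k+1}(s)\mid\mathcal F_k]\le\bar Pf_k(s)-\frac1n\operatorname{Var}_{\bar P(s,\cdot)}(f_k).$$

Integrate against $\mu$, apply Lemma 6.1, and sum over $k$. Since $0\le f_k\le1$, the numbers $b_k=\mathbb E\,\mu(|f_k-\mu(f_k)|)$ satisfy
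$$\sum_kb_k^2\le\sum_k\mathbb E\operatorname{Var}_\mu(f_k)\le\frac{3n}{1-\alpha}.$$
For any integer $R\ge1$, one of the first $R$ consecutive blocks of length $M$, say $\{j,\dots,j+M-1\}$, therefore has
$$b:=\sum_{k=j}^{j+M-1}b_k\le\Big(\frac{3nM}{(1-\alpha)R}\Big)^{1/2}.$$
The index $j$ is deterministic.

*Step 3:* We show that the span contracts during this block. For every scalar $\ell$, (2.1) gives
$$|f_{k+1}-\ell|\le\max_a\hat P_{k,a}|f_k-\ell|.\tag{7.4}$$
Take $\ell=\mu(f_k)$, bound the maximum by a sum, and use $\mu\bar P=\mu$. This gives $\mathbb E|\mu(f_{k+1})-\mu(f_k)|\le Ab_k$. Hence $d_k=|f_k-\mu(f_j)|$ satisfies $\mathbb E\mu(d_k)\le Ab$ throughout the block.

Now take $\ell=\mu(f_j)$ in (7.4). We get $d_{k+1}\le\hat L_kd_k+\Delta_k$, where the scalar $\Delta_k$ is $1/n$ times the sum of $d_k$ over all global samples of iteration $k$. By (2.3),
$$\mathbb E\Delta_k\le NA\,\mathbb E\mu(d_k)\le NA^2b.$$
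The operator $\hat L_k$ is monotone, and $\hat L_k(u+x)\le\hat L_ku+x$ for scalars $x\ge0$. Since $d_j\le1$, Lemma 7.1 yields
$$\mathbb E\|d_{j+M}\|_\infty\le\tfrac18+MNA^2b.$$
The right side is at most $1/4$ for some $R=O(N^2M^3)$ that does not depend on $f$. The span of $f_k$ is nonincreasing, so (7.3) holds with $t=RM=O(N^6\log^4N)$. This completes the proof of Theorem 5.1. ∎

### 7.3. Proof of Theorem 5.3

Suppose that $A\alpha^n<1$. By Theorem 5.2, the laws of the chain started at $0$ are tight in the product topology. Each coordinate of a realized update is a continuous function of finitely many coordinates, so the chain is Feller. By the Krylov–Bogolyubov argument, any weak limit point of the Cesàro averages of these laws is invariant.

Suppose next that $Aq\ge1$. Consider the trap in which $\mathcal U$ is the set of all finite words and $\phi$ appends the action. Assume that it has an invariant distribution, and run (3.1) in stationarity.

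Fix an action $a_1$. We can have $h_{k+1}(s)<0$ only if $B_k(s,a_1)>0$ and $h_k(\phi(s,a_1))<0$. Thus $\rho=\sup_s\mathbb P\{h_k(s)<0\}$ satisfies $\rho\le(1-(1-\alpha)^n)\rho$, and so $\rho=0$. By monotonicity, the stationary process dominates the process started at $0$.

For the latter process, $h_k(s)$ therefore increases in distribution to a finite random variable $h$. Its law does not depend on $s$, and disjoint subtrees are independent. Hence
$$h\overset d=1+\max_a(B_a/n)h_a,$$
with independent copies $h_a$ of $h$ and independent binomial$(n,\alpha)$ variables $B_a$. By (3.3), $\mathbb P\{h\ge k\}\ge1/(k+1)$, so $\mathbb Eh=\infty$.

For $x>0$, let $F(x)=\mathbb P\{h>x\}$ and $y=\mathbb P\{(B_a/n)h_a>x\}$. Put $q'=\mathbb P\{B_a=n-1\}>0$. Since $n\ge2$, we have $qF(x)+q'F(2x)\le y\le F(x)$. Consequently,
$$F(x)\ge1-(1-y)^A\ge Ay-A^2y^2\ge F(x)+Aq'F(2x)-A^2F(x)^2.$$
Thus $F(2x)\le(A/q')F(x)^2$. Choose $x_0>0$ with $(A/q')F(x_0)\le1/2$. Then $(A/q')F(2^jx_0)\le2^{-2^j}$ for all $j$, which gives $\mathbb Eh<\infty$. This is a contradiction. ∎

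## 8. Conclusion

On finite MDPs satisfying Assumption 2.1, the invariant distribution and the law of large numbers studied in [10] survive the removal of the projection for every batch size. Their quantitative content changes at $n^*=\log A/\log(1/\alpha)$. Below this value, the limits can be exponentially far from the solution, and an invariant distribution may fail to exist on a countable space. Above it, with at least two samples, the error at each state has a bound independent of the size of the problem.

Our results concern the relative value function, and we make no claim about the cost of the greedy policy. We have not determined the polynomial exponent at $A\alpha^n=1$, or the exact order when $n=1$ and $A\alpha<1$.

## Appendix A. Proof of Lemma 6.2

The mean of $n$ numbers is the average of the means of their $m$-element subsets. By Jensen's inequality, it suffices to treat $n=m$. Put $U_i=u(X_i)$ and $Y=\frac1m\sum_iU_i$. Events of the following three kinds cover the sample space.

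*All samples are local.* This event has probability $\alpha^m$. By Jensen's inequality, it contributes at most $\alpha^m\sigma(u^r)$ to $\mathbb E[Y^r]$.

*Some $U_i$ is zero.* Hölder's inequality gives $Y^r\le(1-1/m)^{r-1}\frac1m\sum_iU_i^r$. The contribution is at most $\eta\,p(u^r)$.

*Sample $j$ is global and $U_j>0$.* This event $E_j$ has probability at most $\mu\{u>0\}\le\eta^5$. It is independent of $Z_j=\frac1{m-1}\sum_{i\ne j}U_i$. Let $\tau=2\log(1/\eta)/r\le1/2$.

If $Z_j\le(1-\tau)U_j$, then $Y\le(1-\tau/2)U_j$ because $m\ge2$, and so $Y^r\le\eta U_j^r$. Otherwise $Y\le Z_j/(1-\tau)\le e^{2\tau}Z_j$, and so $Y^r\le\eta^{-4}Z_j^r$. Therefore
$$\mathbb E[Y^r;E_j]\le\eta\,p(u^r)+\eta^{-4}\,\mathbb P(E_j)\,\mathbb E[Z_j^r]\le2\eta\,p(u^r).$$

The contributions sum to at most $\alpha^m\sigma(u^r)+(2m+1)\eta\,p(u^r)$. ∎

## Appendix B. Proof of Lemma 7.1

Put $\beta=\frac12(1-\alpha)^{nA}$ and $\delta=\beta/(12N)$. We first claim that independent, integrable, nonnegative variables $X_1,\dots,X_N$ with $\mathbb P\{X_i=0\}\ge\beta$ satisfy
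$$\mathbb E\sqrt{\textstyle\sum_iX_i}\le(1-\delta)\sqrt{\textstyle\sum_i\mathbb EX_i}.\tag{B.1}$$

We may assume that $\sum_i\mathbb EX_i=1$. Realize $X_i$ as $I_iX_i'$, where $I_i$ is Bernoulli$(1-\beta)$ and all the variables are independent. Conditioning on the $I_i$ and using Jensen's inequality bounds the left side by $\mathbb E\sqrt Z$, where $Z=\sum_iI_i\,\mathbb EX_i/(1-\beta)$. We have $0\le Z\le2$, $\mathbb EZ=1$, and $\operatorname{Var}Z\ge\beta/N$. Hence
$$2-2\,\mathbb E\sqrt Z=\mathbb E\frac{(Z-1)^2}{(1+\sqrt Z)^2}\ge\frac{\operatorname{Var}Z}6\ge2\delta,$$
which proves (B.1).

In this appendix, set
$$r=n\log(A/\delta)\ge2,\qquad M=\lceil(\log N+r\log8)/\delta\rceil=O(N\log N).$$
Let $\zeta_0=\mathbf 1$ and $\zeta_{k+1}=\hat L_k\zeta_k$. Let $Q(s,\cdot)$ be the average over actions of the local laws $\sigma$ at $s$. The number $B$ of local samples in a batch is binomial$(n,\alpha)$, so $\mathbb E[(B/n)^r]\le\alpha^n+e^{-r/n}$. Bounding the maximum by a sum and applying Jensen's inequality given $B$, we get
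$$\mathbb E[\zeta_{k+1}^r\mid\mathcal F_k]\le A(\alpha^n+e^{-r/n})\,Q\zeta_k^r\le(1+\delta)\,Q\zeta_k^r.$$

Let $\lambda_M$ be uniform on $\mathcal S$, let $\lambda_k=\lambda_{k+1}Q$, and put $\Psi_k=\lambda_k(\zeta_k^r)$. Given $\mathcal F_k$, the variable $\Psi_{k+1}$ is a sum of $N$ independent nonnegative terms, and its mean is at most $(1+\delta)\Psi_k$. The term for $s$ vanishes if all $nA$ samples at $s$ are global, which has probability at least $\beta$. By (B.1),
$$\mathbb E\sqrt{\Psi_{k+1}}\le(1-\delta)\sqrt{1+\delta}\;\mathbb E\sqrt{\Psi_k}\le e^{-\delta/2}\,\mathbb E\sqrt{\Psi_k}.$$
Since $\Psi_0=1$ and $\|\zeta_M\|_\infty^r\le N\Psi_M$, we obtain
$$\mathbb E\big[\|\zeta_M\|_\infty^{r/2}\big]\le\sqrt N\,e^{-\delta M/2}\le8^{-r/2}.$$
Jensen's inequality now gives $\mathbb E\|\zeta_M\|_\infty\le1/8$. ∎
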